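\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\prj}{\mathrm{prj}}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Singular value thresholding and linearized Bregman iterations:\\ long steps and dimension-free rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular value thresholding (SVT) completes a low-rank matrix from a fraction $p$ of its entries by a gradient method on a dual problem. Its convergence theory requires a stepsize below $2$. Cai, Cand\`es and Shen ran it with the much longer stepsize $1.2/p$, for which they gave only a heuristic argument, and they observed that the rank of the iterates does not decrease. We prove that SVT works as they described. Let the unknown matrix have rank $r$, incoherence $\mu$, and $N$ rows and columns in total. Let the threshold be at least its largest singular value and equal to $K$ times its smallest nonzero one. If $Np\ge C\mu^2r^2(K\log N)^8$, then for any fixed $\eta\in(0,2)$, with high probability, SVT with stepsize $\eta/p$ reaches relative error $\epsilon$ in $O(K\log\frac1\epsilon)$ iterations, and the ranks of its iterates are nondecreasing and at most $r$. Stepsizes below $2$ need $\Omega(1/p)$ iterations. For sparse vectors and low-rank matrices measured by a restricted isometry, we show that the restricted condition number of the dual objective is $\Theta(K)$. This gives dimension-free complexities for the ordinary and accelerated linearized Bregman iterations.
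\end{abstract}

\section{Introduction}
Thresholding iterations are popular in sparse and low-rank recovery because they are simple and their iterates tend to stay sparse or of low rank. Two of the best known ones come from the augmented model
\begin{equation}\label{primal}
\min_X\Big\{J(X):=\tau\|X\|_*+\tfrac12\|X\|_F^2\ :\ \cA X=b\Big\},
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm and $\cA$ is linear. The variable ranges either over $\RR^{n_1\times n_2}$ or over vectors, which we identify with diagonal matrices. For vectors, the nuclear norm is the $\ell_1$ norm and the rank is the number of nonzero entries. Throughout, $b=\cA M$, where $M=U\Sigma V^T$ has rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and
$$\tau\ge\sigma_1,\qquad K:=\tau/\sigma_r .$$

Let $\shrink$ replace each singular value $\sigma$ of a matrix by $\max\{\sigma-\tau,0\}$. The dual of \eqref{primal} is to minimize
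\begin{equation}\label{dual}
f(y)=\tfrac12\|X(y)\|_F^2-\langle b,y\rangle,\qquad X(y):=\shrink(\cA^*y).
\end{equation}
This function is convex and $\nabla f(y)=\cA(X(y)-M)$. Gradient descent from $y^{(0)}=0$ reads
\begin{equation}\label{iter}
X^{(k)}=\shrink(\cA^*y^{(k)}),\qquad y^{(k+1)}=y^{(k)}+h\,(b-\cA X^{(k)}).
\end{equation}
For vectors this is the linearized Bregman iteration \cite{YOGD}. When $\cA$ returns the entries in a set $\Omega$, it is the SVT algorithm of Cai, Cand\`es and Shen \cite{CCS}.

Zhang and Yin \cite{ZY} showed that the complexity of gradient methods depends on a Lipschitz constant $R$ and a secant constant $\nu$ that need only hold on certain line segments. These can be better than the global constants. In their application to \eqref{dual} with a vector variable, however, they use the global constant $\|\cA\|^2$ and the bound on $\nu$ of Lai and Yin \cite{LY}. That bound has order $\lambda_{\cA}/K$, where $\lambda_{\cA}$ is the least squared nonzero singular value over \emph{all} column submatrices. The resulting complexity grows with the dimension even for Gaussian measurements. Sch\"opfer \cite{S} proved linear convergence for the nuclear norm under a regularity condition, and \cite{DDZ} derives linear rates from a growth condition. These works do not give dimension-free constants.

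The distinction between global and restricted constants matters most in matrix completion. There $\|\cA\|=1$, and \cite{CCS} proves convergence for $h<2$. The experiments of \cite{CCS} use $h=1.2/p$, where $p$ is the fraction of observed entries. The reason offered is that random sampling multiplies the squared norm of a fixed incoherent matrix by about $p$. As those authors point out, this is not a proof, because the iterates depend on $\Omega$. They also report that the rank of $X^{(k)}$ is empirically nondecreasing, which is what keeps each iteration cheap. To our knowledge, neither the long stepsize nor the behavior of the rank has been justified.

\subsection{Contributions}
Theorem \ref{thm:mc} justifies both. With $\mu^2r^2N\,\mathrm{poly}(K\log N)$ random entries, SVT converges linearly for $h=\eta/p$ and any fixed $\eta\in(0,2)$. The rate does not depend on the dimensions or on $p$, and the ranks increase monotonically to $r$. The algorithm is unmodified: it uses no fresh samples, no trimming, and no knowledge of $r$. In the language of \cite{ZY}, the Lipschitz constant met along the trajectory is about $p$, although the global one is $1$.

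Theorem \ref{thm:rip} treats restricted isometries. It replaces $\|\cA\|^2$ and $\lambda_{\cA}$ by restricted eigenvalues of order $O(r)$ and determines the secant constant up to a constant factor. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}\hline
setting & stepsize & iterations & rank of iterates\\\hline
completion, range covered by \cite{CCS} & $h<2$ & at least $1/(4p)$ & no bound\\[2pt]
completion, Theorem \ref{thm:mc} & $\eta/p$ & $O(K\log\frac1\epsilon)$ & nondecreasing, $\le r$\\[2pt]\hline
vectors, any $\cA$ \cite{LY,ZY} & $1/\|\cA\|^2$ & $O(\frac{\|\cA\|^2}{\lambda_{\cA}}K\log\frac K\epsilon)$ & no bound\\[4pt]
restricted isometry, Theorem \ref{thm:rip} & $\Theta(1)$ & $O(K\log\frac K\epsilon)$ & $O(r)$\\[2pt]
the same, accelerated & $\Theta(1)$ & $O(\sqrt K\log\frac K\epsilon)$ & $O(r)$\\[2pt]\hline
\end{tabular}
\caption{Iterations needed for $\|X^{(k)}-M\|_F\le\epsilon\|M\|_F$, where $\epsilon\le\frac12$}\label{tab}
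\end{table}

Dimension-free conditioning is known for other formulations of recovery problems \cite{ORS,DW}, and the linearized Bregman path has been analyzed under an irrepresentability condition \cite{ORXYY}. Our proof of Theorem \ref{thm:mc} uses the leave-one-out method, as developed for eigenvectors in \cite{AFWZ} and for nonconvex completion algorithms in \cite{MWCC,DC}. Those algorithms are given the rank and contract after a spectral first step. SVT has a long initial phase in which singular values cross the threshold, and its dual iterate accumulates all past errors. In place of contraction we use the monotonicity of $\nabla f$, in a seminorm defined by the sample (Lemma \ref{lem:step}).

\subsection{Outline of the paper}
Section \ref{sec:cond} states the restricted conditions and two properties of shrinkage. Section \ref{sec:main} presents both theorems and proves the one on restricted isometries. Section \ref{sec:proof} proves the one on matrix completion. Section \ref{sec:concl} discusses what remains open.

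\section{Restricted conditions}\label{sec:cond}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest modulus of an entry, $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row, and $\circ$ for the entrywise product. Projectors are orthogonal. A \emph{spectral projector} of a symmetric matrix is one whose range is spanned by eigenvectors. Let $\cY^*$ be the set of minimizers of $f$, let $f^*$ be the minimum, and let $y_\prj$ be the projection of $y$ onto $\cY^*$. We localize the conditions of \cite{ZY} to a set.

\begin{definition}
Let $\cB$ be convex. We say that $f$ is \emph{$R$-smooth on $\cB$} if $\nabla f$ is $R$-Lipschitz on $\cB$. It satisfies the \emph{restricted secant inequality} RSI$(\nu)$ \emph{on $\cB$} if $\langle\nabla f(y),y-y_\prj\rangle\ge\nu\|y-y_\prj\|^2$ for all $y\in\cB$.
\end{definition}

For a restricted isometry, both conditions hold with good constants on a ball that contains all iterates. Entry sampling is not a restricted isometry, since it annihilates some matrices of rank one. In that case we will establish the corresponding inequalities along the trajectory.

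\subsection{Properties}
The \emph{dilation} of $X$ is the symmetric matrix $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. Dilation commutes with $\shrink$, preserves the operator norm, and doubles ranks, nuclear norms and inner products. On a symmetric matrix, $\shrink$ maps each eigenvalue $\lambda$ to $\mathrm{sign}(\lambda)\max\{|\lambda|-\tau,0\}$.

If $Y,Y'$ are symmetric with orthonormal eigenpairs $(\lambda_s,u_s)$ and $(\lambda_t',u_t')$, then for any scalar function $\psi$,
\begin{equation}\label{bases}
u_s^T\big(\psi(Y)-\psi(Y')\big)u_t'=\big(\psi(\lambda_s)-\psi(\lambda_t')\big)\,u_s^Tu_t' .
\end{equation}
Parts 1) and 3) of the next lemma are classical. Part 3) is a case of the Davis--Kahan theorem \cite{DK}.

\begin{lemma}\label{lem:shrink}
Let $Y,Y'$ be symmetric with spectral projectors $P,P'$, and let $g>0$. Put $D=\shrink(Y)-\shrink(Y')$ and $q=\langle Y-Y',D\rangle$.

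1) We have $\|D\|_F^2\le q$.

2) If all eigenvalues of $Y'$ on the range of $P'$ have modulus at least $\tau+g$, then $q\ge\frac{g}{g+2\tau}\|(Y-Y')P'\|_F^2$.

3) If $P$ and $P'$ have equal rank, and the eigenvalues of $Y'$ on the range of $P'$ are at distance at least $g$ from those of $Y$ on the kernel of $P$, then $\|P-P'\|_F\le\sqrt2\,\|(Y-Y')P'\|_F/g$.
\end{lemma}
\begin{proof}
Expand in the orthonormal basis $\{u_su_t'^T\}$ and use \eqref{bases}. Every difference quotient of scalar shrinkage lies in $[0,1]$, which gives 1). It is at least $g/(g+2\tau)$ if one argument has modulus at least $\tau+g$, which gives 2). For 3), identity \eqref{bases} with $\psi(\lambda)=\lambda$ gives $\|(I-P)(Y-Y')P'\|_F\ge g\|(I-P)P'\|_F$. For equal ranks, $\|P-P'\|_F^2=2\|(I-P)P'\|_F^2$.
\end{proof}

The next lemma holds for every $\cA$. Its scalar case is essentially the source of the factor $K$ in \cite{LY}.

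\begin{lemma}\label{lem:gap}
For every $y$,
$$\tfrac12\|X(y)-M\|_F^2\le f(y)+J(M)\le\tfrac52K\|X(y)-M\|_F^2 .$$
\end{lemma}
\begin{proof}
Write $X=X(y)$ and $\cA^*y=X+\tau S$, so that $\|S\|\le1$. Then
$$f(y)+J(M)=\tfrac12\|X-M\|_F^2+\tau\big(\|M\|_*-\langle M,S\rangle\big).$$
The last term is nonnegative. Since $K\ge1$, it remains to show that $\|M\|_*-\langle M,S\rangle\le2\|X-M\|_F^2/\sigma_r$.

Pass to dilations. Let $(\lambda_s,u_s)$ be the eigenpairs of $M$. The matrices $X$ and $S$ have common eigenvectors $u_t'$, with eigenvalues $\xi_t$ and $g_t\in[-1,1]$, and $g_t=\mathrm{sign}(\xi_t)$ when $\xi_t\ne0$. The number $|\lambda_s|-\lambda_sg_t$ vanishes if $\lambda_s=0$ or $\lambda_s\xi_t>0$. Otherwise $|\lambda_s-\xi_t|\ge|\lambda_s|\ge\sigma_r$, so this number is at most $2(\lambda_s-\xi_t)^2/\sigma_r$. Multiply by $(u_s^Tu_t')^2$ and sum over $s$ and $t$.
\end{proof}

\section{Main results}\label{sec:main}

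\subsection{Matrix completion}
Let $M\in\RR^{n_1\times n_2}$ and $N=n_1+n_2$. We call $M$ \emph{$\mu$-incoherent} if every row of $U$ and of $V$ has squared norm at most $\mu r/N$. For square matrices, $\mu$ is twice the usual parameter of \cite{CR}. Let $\Omega$ contain each position independently with probability $p$, and let $P_\Omega$ set the entries outside $\Omega$ to zero. With $h=\eta/p$, iteration \eqref{iter} becomes
\begin{equation}\label{svt}
X^{(k)}=\shrink(Y^{(k)}),\qquad Y^{(k+1)}=Y^{(k)}+\frac\eta p\,P_\Omega(M-X^{(k)}),\qquad Y^{(0)}=0 .
\end{equation}

\begin{theorem}[SVT with long steps]\label{thm:mc}
For every $\eta\in(0,2)$ there are constants $C_0,C,c>0$, depending only on $\eta$, with the following property. Assume that $M$ is $\mu$-incoherent and
\begin{equation}\label{sample}
Np\ge C_0\,\mu^2r^2(K\log N)^8 .
\end{equation}
Then, with probability at least $1-N^{-10}$, the iterates \eqref{svt} satisfy

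1) $\rank X^{(k)}\le\rank X^{(k+1)}\le r$ for all $k\ge0$;

2) $\|X^{(k)}-M\|_F\le Ce^{-ck/K}\|M\|_F$ for all $k\ge0$;

3) $\|X^{(k)}-M\|_F\ge\sigma_r$ for all $k\le(K-1)/\eta$.
\end{theorem}

Part 3) shows that the factor $K$ in the iteration count is necessary. The range of $\eta$ cannot be enlarged: for $p=1$ and $r=1$, each step taken with $X^{(k)}$ near $M$ multiplies the error by $1-\eta$. The theorem also holds, with probability $1-N^{-8}$, when $\Omega$ is a uniformly random set of size $m=pn_1n_2$. Indeed, $m$ is a mode of $|\Omega|$ in our model and so has probability at least $N^{-2}$.

The proof gives $\|P_\Omega M\|\le2p\sigma_1$. With a stepsize $h\le2$, the iterate $X^{(k)}$ is zero as long as $kh\|P_\Omega M\|\le\tau$, and hence for all $k\le1/(4p)$. For bounded $\mu,r,K$, fixed accuracy, and $p$ at the level \eqref{sample}, the long step thus saves a factor $N/\mathrm{polylog}\,N$ over every stepsize previously known to converge.

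\subsection{Restricted isometries}
The second result is deterministic and covers both vectors and matrices. Its hypothesis does not involve $K$.

\begin{theorem}[Sharp restricted constants]\label{thm:rip}
Let $0<\ell\le R$ and $\gamma=R/\ell$. Assume that
\begin{equation}\label{rip}
\ell\|X\|_F^2\le\|\cA X\|^2\le R\|X\|_F^2\quad\text{whenever }\rank X\le72\gamma r .
\end{equation}
Then there is a ball $\cB$, centered at a minimizer of $f$ and containing $0$, with the following properties.

1) $\rank X(y)\le36\gamma r$ for all $y\in\cB$, and $f$ is $R$-smooth on $\cB$.

2) The largest $\nu$ for which $f$ satisfies RSI$(\nu)$ on $\cB$ obeys $\frac{\ell}{10K}\le\nu\le\frac RK$.

3) Iteration \eqref{iter} with $h=\eta/R$, $\eta\in(0,2)$, stays in $\cB$ and satisfies
$$\|X^{(k)}-M\|_F^2\le5K\Big(1-\frac{\eta(2-\eta)}{5\gamma K}\Big)^k\|M\|_F^2 .$$

4) Nesterov's method with stepsize $1/R$, started at $0$ and restarted every $\lceil\sqrt{40\gamma K}\rceil$ steps, stays in $\cB$. For $\epsilon\le\frac12$ it finds $y$ with $\|X(y)-M\|_F\le\epsilon\|M\|_F$ in $O(\sqrt{\gamma K}\log\frac K\epsilon)$ iterations.
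\end{theorem}

\begin{proof}
In the vector case we take signed coordinate vectors as singular vectors, so that all matrices below are diagonal.

We first find a short dual solution by the standard splitting argument \cite{RFP}. Given $H$, let $H_\perp=(I-UU^T)H(I-VV^T)$ and $H_0=H-H_\perp$, so that $\rank H_0\le2r$. Split the singular value decomposition of $H_\perp$, in decreasing order, into blocks $H_1,H_2,\dots$ of $t=\lceil4\gamma r\rceil$ terms. Then $\sum_{j\ge2}\|H_j\|_F\le\|H_\perp\|_*/\sqrt t$, and \eqref{rip} gives
$$\sqrt\ell\,\|H_0\|_F\le\sqrt\ell\,\|H_0+H_1\|_F\le\|\cA H\|+\sqrt{R/t}\,\|H_\perp\|_* .$$
Since $\|\tau UV^T+M\|_F\le2\tau\sqrt r$, the subgradient inequality for $J$ yields
$$J(M+H)-J(M)\ge\tau\|H_\perp\|_*-2\tau\sqrt r\,\|H_0\|_F\ge-a\|\cA H\|,\qquad a:=2\tau\sqrt{r/\ell}.$$
So $M$ minimizes $J(X)+a\|\cA X-b\|$. Hence there is $y^\circ$ with $\|y^\circ\|\le a$ and $\cA^*y^\circ\in\partial J(M)$, that is, $X(y^\circ)=M$. Thus $y^\circ\in\cY^*$. By Lemma \ref{lem:gap}, $f^*=-J(M)$ and $X(y)=M$ on all of $\cY^*$. Let $\cB$ be the closed ball of radius $2a$ about $y^\circ$.

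1) We count large singular values as in analyses of the Lasso \cite{BRT}. Suppose that $y\in\cB$ and that $\cA^*y$ has at least $j=\lfloor36\gamma r\rfloor+1$ singular values above $\tau$. Let $S$ be the sum of the outer products of its $j$ leading pairs of singular vectors. Then $\tau j<\langle y,\cA S\rangle\le3a\sqrt{Rj}$. This gives $j<36\gamma r$, a contradiction.

For $y,y'\in\cB$ we may now apply \eqref{rip} to $X(y)-X(y')$. With part 1) of Lemma \ref{lem:shrink},
\begin{equation}\label{coco}
\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge\|X(y)-X(y')\|_F^2\ge R^{-1}\|\nabla f(y)-\nabla f(y')\|^2 .
\end{equation}
So $f$ is $R$-smooth on $\cB$. Taking $y'=y^\circ$ in \eqref{coco} shows that $\cB$ is invariant under gradient steps with $h\le2/R$ and under the gradient flow.

2) By 1), \eqref{rip} and Lemma \ref{lem:gap},
\begin{equation}\label{pl}
\|\nabla f(y)\|^2\ge\ell\|X(y)-M\|_F^2\ge\frac{2\ell}{5K}\,(f(y)-f^*),\qquad y\in\cB .
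\end{equation}
We use the usual path-length argument (see \cite{BNPS}). By \eqref{pl}, the gradient flow satisfies $\frac{d}{dt}\sqrt{f-f^*}\le-\sqrt{\ell/(10K)}\,\|\dot y\|$ while $f>f^*$. It therefore converges to a minimizer, and integrating gives
\begin{equation}\label{qg}
\frac{\ell}{10K}\|y-y_\prj\|^2\le f(y)-f^*\le\langle\nabla f(y),y-y_\prj\rangle,\qquad y\in\cB .
\end{equation}
For the upper bound, let $S$ be the outer product of the last pair of singular vectors of $M$. The first part of the proof, applied to $M-2\sigma_rS$, gives $y'$ with $\|y'\|\le a$ and $X(y')=M-2\sigma_rS$. Then $y'\in\cB$ and $\|\nabla f(y')\|\le2\sigma_r\sqrt R$. The function $\langle y,\cA S\rangle$ equals $-(\tau+\sigma_r)$ at $y'$ and $\tau+\sigma_r$ on $\cY^*$. Hence $\|y'-y'_\prj\|\ge2\tau/\sqrt R$, and $\nu\le\|\nabla f(y')\|/\|y'-y'_\prj\|\le R/K$.

3) Each step lies in $\cB$, so it decreases $f$ by at least $\frac{\eta(2-\eta)}{2R}\|\nabla f\|^2$. Combine this with \eqref{pl}, and apply Lemma \ref{lem:gap} at $y^{(k)}$ and at $0$.

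4) One round starts from $y_0=v_0\in\cB$ and $\theta_0=1$, and computes
$$z_k=(1-\theta_k)y_k+\theta_kv_k,\quad y_{k+1}=z_k-\frac{\nabla f(z_k)}R,\quad v_{k+1}=v_k-\frac{\nabla f(z_k)}{R\theta_k},\quad\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2,$$
where $0<\theta_k\le2/(k+2)$. We use the standard estimate from the proof of \cite[Theorem 7]{ZY}. If $\nabla f$ is $R$-Lipschitz on the segments from $z_j$ to $y_{j+1}$ for $j\le k$, then for every $y^*\in\cY^*$,
$$\theta_k^{-2}\big(f(y_{k+1})-f^*\big)+\tfrac R2\|v_{k+1}-y^*\|^2\le\tfrac R2\|y_0-y^*\|^2 .$$
If all points up to $y_k$ and $v_k$ are in $\cB$, then so are $z_k$ and $y_{k+1}$, and the estimate with $y^*=y^\circ$ puts $v_{k+1}$ in $\cB$. So the estimate holds for all $k$. Taking $y^*=(y_0)_\prj$ and using \eqref{qg}, we get $f(y_k)-f^*\le20\gamma K(k+1)^{-2}(f(y_0)-f^*)$. Each round therefore halves $f-f^*$, and Lemma \ref{lem:gap} finishes the proof.
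\end{proof}

A normalized Gaussian map satisfies \eqref{rip} with $\ell=\frac12$ and $R=\frac32$, with high probability, once it has $Cr\log(en/r)$ rows for vectors in $\RR^n$ \cite{BDDW}, or $CrN$ rows for matrices \cite{CP}. Then $R/\nu=\Theta(K)$. With $\tau=10\sigma_1$, we have $K=10$ for a signal with nonzero entries $\pm1$, while $K$ typically has order $r\sqrt{\log r}$ for Gaussian amplitudes. This supports the explanation that \cite{ZY} proposed for the difference between its two numerical tests.

\section{Proof of Theorem \ref{thm:mc}}\label{sec:proof}
We compare SVT with the run that observes every entry, and with $N$ runs that each observe one row or column in full. This controls the singular subspaces for $O(K\log N)$ steps. After that, the residual is so small that the subspaces hardly move.

Scale so that $\sigma_r=1$ and $\sigma_1\le\tau=K$. Put
$$\eta_0=\eta(2-\eta),\qquad\varepsilon=\eta_0/100,\qquad\beta_0=\sqrt{\mu r/N}.$$
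The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\eta$. The constant $C_0$ is chosen last. Since $p\le1$ and $\mu\ge1$, condition \eqref{sample} forces $N$ to be as large as we need, and it gives $K\le N$ and $(\log N)/p\le N$.

\subsection{Symmetric form and the fully observed run}
From now on, $M$ and the iterates are replaced by their dilations. Let $P_*$ be the projector onto the range of $M$. It has rank $2r$ and $\|P_*\|_{2,\infty}\le\beta_0$.

Define a symmetric weight matrix $w$ as follows. In the two off-diagonal blocks, its entries are $1/p$ at observed positions and $0$ elsewhere. In the two diagonal blocks they are $1$. Put
$$G_{ij}=w_{ij}-1,\qquad G_i=\diag(G_{i1},\dots,G_{iN}),\qquad W_i=I+G_i,\qquad\|A\|_w^2=\langle A,w\circ A\rangle .$$
The $G_{ij}$ with $i<j$ are independent and centered, with $|G_{ij}|\le1/p$ and $\mathbb EG_{ij}^2\le1/p$. Also $G_{ii}=0$.

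The \emph{run with weights $w'$} is the sequence
\begin{equation}\label{run}
Z_0=0,\qquad Y_k=w'\circ Z_k,\qquad X_k=\shrink(Y_k),\qquad Z_{k+1}=Z_k+\eta(M-X_k).
\end{equation}
The run with weights $w$ is \eqref{svt}, and the plain symbols $Z_k,Y_k,X_k$ will refer to it.

Let $\bar Z_k$ be the run with all weights equal to $1$. It is the dilation of $U\diag(z_{1,k},\dots,z_{r,k})V^T$, where
$$z_{s,0}=0,\qquad z_{s,k+1}=z_{s,k}+\eta\big(\sigma_s-\max\{z_{s,k}-\tau,0\}\big).$$
Thus $z_{s,k}=\eta k\sigma_s$ up to the first time it exceeds $\tau$. From then on, $x=z_{s,k}-\tau$ evolves by $x\mapsto\eta\sigma_s+(1-\eta)x$. This map sends $(0,\max\{1,\eta\}\sigma_s]$ into itself, takes values at least $\eta_0\sigma_s/2$ there, and multiplies $x-\sigma_s$ by $1-\eta$. Consequently there is $k_0\lesssim K$ such that
\begin{gather}
\min\{\eta k,K\}\le z_{s,k}\le\tau+2\sigma_s\le3K,\label{pop1}\\
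|z_{s,k}-\tau-\sigma_s|\le\tfrac14\sigma_s|1-\eta|^{k-k_0}\quad\text{for }k\ge k_0,\label{pop2}\\
z_{s,k}\ge\tau-\varepsilon\ \Longrightarrow\ z_{s,k+1}>\tau+\varepsilon .\label{pop3}
\end{gather}

\subsection{Restricted Lipschitz continuity}
For any matrix $G'$ and any vectors $\alpha_i,\alpha_j'$ in a Euclidean space, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Big|\sum_{i,j}G'_{ij}\langle\alpha_i,\alpha_j'\rangle\Big|\le\|G'\|\Big(\sum_i\|\alpha_i\|^2\Big)^{1/2}\Big(\sum_j\|\alpha_j'\|^2\Big)^{1/2}.
\end{equation}
Bounds of this kind were used for matrix completion in \cite{BJ,CL}. If $X=PXP$ for a projector $P$, then $X_{ij}=\langle Pe_i,XPe_j\rangle$, and so
\begin{equation}\label{had}
\|X\|_\infty\le\|X\|\,\|P\|_{2,\infty}^2,\qquad\|G'\circ X\|\le\|G'\|\,\|X\|\,\|P\|_{2,\infty}^2 .
\end{equation}

\begin{definition}
A projector $P$ is \emph{$\delta$-good} if $\|G\|\,\|P\|_{2,\infty}^2\le\delta$, and $\|AG_lB\|\le\delta$ for all $l$ and all $A,B\in\{P,P_*\}$.
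\end{definition}

The next lemma is a deterministic version of the tangent-space isometry of \cite{CR}. It applies to projectors that depend on $\Omega$.

\begin{lemma}\label{lem:iso}
If $P,P'$ are $\varepsilon$-good and $(I-P)D(I-P')=0$, then $\big|\|D\|_w^2-\|D\|_F^2\big|\le2\varepsilon\|D\|_F^2$.
\end{lemma}
\begin{proof}
Write $D=D_1+D_2$ with $D_1=PD$ and $D_2=(I-P)D=D_2P'$. The two terms are orthogonal. The columns of $D_1$ lie in the range of $P$, so
$$|\langle D_1,G\circ D_1\rangle|=\Big|\sum_l(D_1e_l)^TG_l(D_1e_l)\Big|\le\varepsilon\|D_1\|_F^2 .$$
The same argument applies to the rows of $D_2$. For the cross term,
$$(D_1)_{ij}(D_2)_{ij}=\langle Pe_i\otimes D_2^Te_i,\ D_1e_j\otimes P'e_j\rangle,$$
so \eqref{cs} gives $|\langle D_1,G\circ D_2\rangle|\le\varepsilon\|D_1\|_F\|D_2\|_F$. Adding these bounds proves the claim.
\end{proof}

\begin{lemma}\label{lem:step}
Let $Y,Y',D,q$ be as in Lemma \ref{lem:shrink}. Let $P,P'$ be $\varepsilon$-good projectors whose ranges contain those of $\shrink(Y)$ and $\shrink(Y')$, respectively. If $Y-Y'=w\circ\Delta+F$, then
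$$\|\Delta-\eta D\|_w^2\le\|\Delta\|_w^2-\frac{\eta_0}4\,q+\frac{16}{\eta_0}\,\varphi^2,\qquad\varphi:=\|PF\|_F+\|FP'\|_F .$$
\end{lemma}
\begin{proof}
We have $D=PD+(I-P)DP'$. Hence $|\langle F,D\rangle|\le\varphi\|D\|_F\le\varphi\sqrt q$, and $\|D\|_w^2\le(1+2\varepsilon)q$ by Lemma \ref{lem:iso}. Therefore
$$\|\Delta-\eta D\|_w^2-\|\Delta\|_w^2=-2\eta q+2\eta\langle F,D\rangle+\eta^2\|D\|_w^2\le-\tfrac12\eta_0q+4\varphi\sqrt q .$$
Finally, $4\varphi\sqrt q\le\frac14\eta_0q+16\varphi^2/\eta_0$.
\end{proof}

We use the lemma to compare SVT with a second run $Z_j',Y_j',X_j'$. Put $\Delta_j=Z_j-Z_j'$ and $F_j=w\circ Z_j'-Y_j'$. Then $Y_j-Y_j'=w\circ\Delta_j+F_j$ and $\Delta_{j+1}=\Delta_j-\eta(X_j-X_j')$. Suppose that the lemma applies at all times $j<k$, with $\varphi\le\bar\varphi$. Summing gives $\|\Delta_k\|_w^2+\sum_{j<k}\|X_j-X_j'\|_F^2\lesssim k\bar\varphi^2$. By the Cauchy--Schwarz inequality,
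\begin{equation}\label{compare}
\|Z_k-Z_k'\|_w\lesssim\sqrt k\,\bar\varphi,\qquad\|Z_k-Z_k'\|_F\lesssim k\,\bar\varphi .
\end{equation}

\subsection{The first $O(K\log N)$ steps}
For $1\le i\le N$, let $w^i$ be $w$ with row and column $i$ replaced by ones, and let $w^0=w$. Denote the run with weights $w^i$ by $Z_k^i,Y_k^i,X_k^i$. For $k\ge1$, let $P_k^i$ be the spectral projector of $Y_k^i$ for its $2r$ eigenvalues of largest modulus, with ties broken by a fixed measurable rule. Put $P_0^i=P_*$ and $P_k=P_k^0$. For $i\ge1$, run $i$ is independent of $G_i$.

Let $C_1\ge1$ be a constant depending only on $\eta$, to be fixed in Section \ref{sec:linear}, and put
$$T=\lceil C_1K\log N\rceil,\qquad\beta=12T\beta_0,\qquad\rho=\sqrt{(\log N)/p},\qquad\omega=\rho\sqrt N\,TK\beta^2 .$$
Substituting these definitions and using \eqref{sample}, we find
\begin{equation}\label{small}
\omega\sqrt{T/K}+\rho\beta+T\beta\ \lesssim\ \frac{\mu r(K\log N)^4}{\sqrt{Np}}\ \le\ C_0^{-1/2}.
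\end{equation}
So the left side is as small as we wish. Also $K\le T\le N$.

We use the matrix Bernstein inequality \cite{T} in the following form. Let $S_j$ be independent centered matrices with at most $N$ rows and columns. Suppose that $\|S_j\|\le a$, and that $\sum_j\mathbb ES_jS_j^T$ and $\sum_j\mathbb ES_j^TS_j$ have norm at most $v^2$. Then $\|\sum_jS_j\|\lesssim v\sqrt{\log N}+a\log N$ with probability at least $1-N^{-13}$.

\begin{lemma}\label{lem:event}
Put $\beta_k^i=\max\{\beta_0,\|P_k^i\|_{2,\infty}\}$. With probability at least $1-N^{-10}$, the following hold for all $1\le i\le N$ and $0\le k\le T$:
\begin{gather}
\|G\|\lesssim\rho\sqrt N,\qquad\|G\circ\bar Z_k\|\lesssim K\rho\beta_0,\label{e1}\\
\|AG_iB\|\lesssim\rho\beta_k^i+(\rho\beta_k^i)^2\quad\text{for }A,B\in\{P_*,P_k^i\},\label{e2}\\
\|P_k^iG_iZ_k^ie_i\|\lesssim\rho\sqrt N\,\|Z_k^i\|_\infty\,\beta_k^i .\label{e3}
\end{gather}
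\end{lemma}
\begin{proof}
For $G$, take $v^2=N/p$ and $a=1/p$. By \eqref{pop1}, $\|\bar Z_k\|_{2,\infty}\le3K\beta_0$ and $\|\bar Z_k\|_\infty\le3K\beta_0^2$. So for $G\circ\bar Z_k$ we may take $v^2=9K^2\beta_0^2/p$ and $a=3K\beta_0^2/p$.

For the other bounds, condition on $w^i$. For $AG_iB=\sum_lG_{il}(Ae_l)(Be_l)^T$, take $v^2=a=(\beta_k^i)^2/p$. For $\sum_lG_{il}(Z_k^i)_{li}P_k^ie_l$, take $v^2=N\|Z_k^i\|_\infty^2(\beta_k^i)^2/p$ and $a=\|Z_k^i\|_\infty\beta_k^i/p$. Now use $\rho\le\sqrt N$ and $\rho\beta_0\le1$, and take a union bound over at most $N^3$ events.
\end{proof}

The rest of the proof is deterministic and takes place on this event.

\begin{lemma}\label{lem:loo}
For all $0\le k\le T$ and $0\le i\le N$:

(a) $\|Y_k^i-\bar Z_k\|\le\varepsilon/2$;

(b) $\|P_k^i\|_{2,\infty}\le\beta$ and $\|P_k^i-P_k\|_F\le\beta$;

(c) $P_k^i$ is $(\varepsilon/2)$-good.
\end{lemma}
\begin{proof}
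\emph{Step 1: at any fixed time, (b) for all $i$ implies (c) for all $i$.} By \eqref{e1}, $\|G\|\beta^2\lesssim\omega$. Fix a row $l$ and let $A,B\in\{P_*,P_k^l\}$. By \eqref{e2}, $\|AG_lB\|\lesssim\rho\beta$. It follows that $\|W_l^{1/2}A\|\lesssim1$, and hence
$$\|G_lA\|\le1+p^{-1/2}\|W_l^{1/2}A\|\lesssim\rho .$$
Moreover, $\|P_k^i-P_k^l\|\le2\beta$ and $\|G_l\|\le\rho^2$. So replacing $P_k^l$ by $P_k^i$ changes $AG_lB$ by $O(\rho\beta+\rho^2\beta^2)$. Now (c) follows from \eqref{small}.

Statements (a) and (b) are trivial for $k=0$. In particular, $P_*$ is $(\varepsilon/2)$-good. Let $1\le k\le T$, and assume the lemma at all earlier times.

\emph{Step 2: the accumulated residuals are spread out.} Let $j<k$. By (a) and Weyl's inequality, the eigenvalues of $Y_j^i$ on the kernel of $P_j^i$ have modulus below $\tau$. Hence $X_j^i=P_j^iX_j^iP_j^i$, and $\|X_j^i\|\le3K$ by \eqref{pop1}. The matrix with entries $w^i_{ll'}-1$ is $G$ with at most one row and column set to zero, so its norm is at most $\|G\|$. Apply \eqref{had} to $M$ and to each $X_j^i$, and sum as in \eqref{run}. This gives
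\begin{equation}\label{spread}
\|Z_j^i\|_\infty\lesssim TK\beta^2,\qquad\|Y_j^i-Z_j^i\|\lesssim\omega\qquad\text{for all }j\le k .
\end{equation}

\emph{Step 3: proof of (a).} First compare SVT with the fully observed run, using the projectors $P_j$ and $P_*$. Here $F_j=G\circ\bar Z_j$. Both projectors have rank $2r$, so \eqref{e1} allows $\bar\varphi\lesssim\sqrt r\,K\rho\beta_0$. Since $\sqrt r\le\sqrt N\beta_0$, inequality \eqref{compare} gives
\begin{equation}\label{topop}
\|Z_k-\bar Z_k\|_F\lesssim\omega .
\end{equation}

Next compare SVT with run $i\ge1$, using the projectors $P_j$ and $P_j^i$. Here
$$F_j=(w-w^i)\circ Z_j^i=e_i\xi_j^T+\xi_je_i^T,\qquad\xi_j:=G_iZ_j^ie_i .$$
By \eqref{e1} and \eqref{spread}, $\|\xi_j\|\le\|Ge_i\|\,\|Z_j^i\|_\infty\lesssim\omega$ for $j\le k$. With \eqref{e3} we obtain
\begin{equation}\label{force}
\|F_jP_j^i\|_F\le\|P_j^i\xi_j\|+\|\xi_j\|\,\|P_j^ie_i\|\lesssim\omega\beta_j^i\qquad\text{for all }j\le k .
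\end{equation}
For $j<k$, statement (b) gives $\beta_j^i\le\beta$ and $\|P_jF_j\|_F\le\|P_j^iF_j\|_F+2\beta\|\xi_j\|\lesssim\omega\beta$. So \eqref{compare} applies with $\bar\varphi\lesssim\omega\beta$, and
\begin{equation}\label{toloo}
\|Z_k-Z_k^i\|_w\lesssim\sqrt k\,\omega\beta,\qquad\|Z_k-Z_k^i\|_F\lesssim T\beta\omega\lesssim\omega .
\end{equation}
Together, \eqref{spread}, \eqref{topop} and \eqref{toloo} give $\|Y_k^i-\bar Z_k\|\lesssim\omega$ for all $i\ge0$. This proves (a) at time $k$.

\emph{Step 4: row $l$ of run $l$.} Put $g=\frac\eta4\min\{k,K\}$. By (a) and \eqref{pop1}, the eigenvalues of each $Y_k^i$ have modulus at most $\varepsilon$ on the kernel of $P_k^i$, and at least $g+\varepsilon$ on its range.

Fix $l\ge1$ and put $\zeta_j=Z_j^le_l$. Column $l$ of $w^l$ consists of ones, so $\zeta_j=Y_j^le_l$. Write scalar shrinkage as $\lambda\mapsto\psi(\lambda)\lambda$ with $0\le\psi\le1$. Then \eqref{run} gives
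$$\zeta_{j+1}=\big(I-\eta\psi(Y_j^l)\big)\zeta_j+\eta Me_l .$$
The matrix in parentheses has norm at most $1$, because $\eta<2$. Hence $\|\zeta_k\|\le\eta kK\beta_0$, and
\begin{equation}\label{ownrow}
\|P_k^le_l\|\le\|Y_k^le_l\|/g\le4\max\{k,K\}\beta_0\le\beta/3 .
\end{equation}

\emph{Step 5: proof of (b).} Let $d=\max_i\|P_k^i-P_k\|_F$. By \eqref{ownrow},
\begin{equation}\label{allrows}
\|P_k^i\|_{2,\infty}\le\beta/3+2d\qquad\text{for all }i\ge0 .
\end{equation}
It therefore suffices to show that $d\le\beta/3$. By \eqref{e2} and \eqref{allrows}, for all $i$ and $l$,
$$\|W_l^{1/2}P_k^i\|\le\|W_l^{1/2}P_k^l\|+2d/\sqrt p\lesssim1+\rho(\beta+d).$$
Working row by row, we have $\|(w\circ\Delta)P\|_F\le\|\Delta\|_w\max_l\|W_l^{1/2}P\|$ for any matrix $\Delta$ and any projector $P$. Apply part 3) of Lemma \ref{lem:shrink} to $Y_k-Y_k^i=w\circ(Z_k-Z_k^i)+F_k$. Using \eqref{force}, \eqref{toloo} and $\rho\beta\le1$, we get
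$$d\ \lesssim\ \frac{\sqrt k\,\omega\beta\,\big(1+\rho(\beta+d)\big)+\omega(\beta+d)}{\min\{k,K\}}\ \lesssim\ \omega\sqrt{T/K}\,(\beta+d).$$
By \eqref{small}, a large $C_0$ gives $d\le(\beta+d)/4$, that is, $d\le\beta/3$. This proves (b), and Step 1 gives (c). None of the hidden constants depends on $k$, so the induction is complete.
\end{proof}

\subsection{Linear convergence}\label{sec:linear}
Call $k$ \emph{regular} if $\|Y_k-\bar Z_k\|\le\varepsilon$ and $P_k$ is $\varepsilon$-good. Put $E_k=M-X_k$. For regular $k$ we have $(I-P_*)E_k(I-P_k)=0$. Also $\|X_k\|_F\le3\|M\|_F$, by Weyl's inequality and \eqref{pop1}. With Lemma \ref{lem:iso}, this gives
\begin{equation}\label{equiv}
\tfrac12\|E_k\|_F\le\|E_k\|_w\le2\|E_k\|_F\le8\|M\|_F .
\end{equation}

\begin{lemma}\label{lem:contract}
If $k\ge k_0$ and both $k$ and $k+1$ are regular, then $\|E_{k+1}\|_w^2\le\big(1-\frac{\eta_0}{1280K}\big)\|E_k\|_w^2$.
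\end{lemma}
\begin{proof}
Write $E=E_k$, $P=P_k$ and $Q=I-P$. By \eqref{pop2}, the eigenvalues of $Y_k$ on the range of $P$ have modulus at least $\tau+\frac12$. Apply Lemma \ref{lem:step} with $Y=Y_{k+1}$, $Y'=Y_k$, $\Delta=\eta E$ and $F=0$. Then $\Delta-\eta D=\eta E_{k+1}$. Part 2) of Lemma \ref{lem:shrink} bounds $q$ from below, and we obtain
\begin{equation}\label{decrease}
\|E_{k+1}\|_w^2\le\|E\|_w^2-\frac{\eta_0}{20K}\|(w\circ E)P\|_F^2 .
\end{equation}

We next show that $QEQ$ is small. Since $(I-P_*)Y_kP=(I-P_*)(Y_k-\bar Z_k)P$ and $\tau\ge1$, we have $\|(I-P_*)P\|\le\varepsilon$. The two projectors have equal rank, so also $\|QP_*\|\le\varepsilon$. From $QP_*=(P_*-P)P_*$ and the goodness of $P$,
$$\|P_*QW_lQP_*\|\le\varepsilon^2+4\varepsilon\le\tfrac1{16}\qquad\text{for all }l .$$
Now $QE=QM=QMP_*$, so $QEQ=(QE)P_*Q$. Summing over rows and using \eqref{equiv}, we get $\|QEQ\|_w\le\frac14\|E\|_F\le\frac12\|E\|_w$.

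Finally, take the inner product of $E=EP+PEQ+QEQ$ with the symmetric matrix $w\circ E$. This gives
$$\|E\|_w^2\le2\|(w\circ E)P\|_F\|E\|_F+\tfrac12\|E\|_w^2 .$$
By \eqref{equiv}, $\|E\|_w\le8\|(w\circ E)P\|_F$. Substitute this into \eqref{decrease}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mc}]
By Lemma \ref{lem:contract}, \eqref{equiv} and $k_0\lesssim K$, whenever $0,\dots,k$ are all regular we have
\begin{equation}\label{decay}
\|E_k\|_w\lesssim e^{-ck/K}\|M\|_F,\qquad c:=\eta_0/2560 .
\end{equation}
We claim that every $k$ is regular. For $k\le T$ this is Lemma \ref{lem:loo}, even with $\varepsilon/2$ in place of $\varepsilon$. Suppose that $0,\dots,k$ are regular, where $k\ge T$. Since $w_{ij}^2\le w_{ij}/p$, inequality \eqref{decay} gives
$$\|Y_{k+1}-Y_T\|_F\le\frac\eta{\sqrt p}\sum_{j=T}^k\|E_j\|_w\lesssim\frac{K\|M\|_F}{\sqrt p}\,e^{-cT/K}\lesssim N^3e^{-cT/K}.$$
Neither $c$ nor $k_0$ depends on $C_1$. So we can fix $C_1$, depending only on $\eta$, such that $T\ge k_0$, $e^{-cT/K}\le N^{-6}$ and $|1-\eta|^{T-k_0}\le N^{-4}$. Then $\|Y_{k+1}-Y_T\|_F\lesssim N^{-3}$, and $\|\bar Z_{k+1}-\bar Z_T\|\le N^{-3}$ by \eqref{pop2}. It follows that $\|Y_{k+1}-\bar Z_{k+1}\|\le\varepsilon$.

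Part 3) of Lemma \ref{lem:shrink} now gives $\|P_{k+1}-P_T\|_F\lesssim N^{-3}$. Both $\|G\|$ and $\|G_l\|$ are at most $N^2$. So the quantities in the definition of goodness differ from those of $P_T$ by $O(1/N)$, which is less than $\varepsilon/2$. Thus $k+1$ is regular, and the claim follows.

Part 2) of the theorem follows from \eqref{equiv} and \eqref{decay}. For the other parts, return to the undilated iterates. Since $\|Y_k-\bar Z_k\|\le\varepsilon<\tau$, Weyl's inequality and \eqref{pop3} give
$$\rank X^{(k)}\le\#\{s:z_{s,k}>\tau-\varepsilon\}\le\#\{s:z_{s,k+1}>\tau+\varepsilon\}\le\rank X^{(k+1)} .$$
Each count is at most $r$, which proves part 1). If $\eta k\le K-1$, then $z_{r,k}=\eta k<\tau-\varepsilon$. So $X^{(k)}$ has rank less than $r$, and its distance from $M$ is at least $\sigma_r$. This proves part 3).
\end{proof}

\section{Conclusions}\label{sec:concl}
For the dual of the augmented recovery model, the constants that govern gradient methods are much better than the global ones. Under a restricted isometry, the restricted condition number is $\Theta(\tau/\sigma_r)$ in every dimension. Under random sampling of entries, SVT converges at the corresponding rate with the long stepsize used in practice, and its iterates have nondecreasing rank at most $r$.

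Condition \eqref{sample} is an asymptotic requirement and does not cover the problem sizes tested in \cite{CCS}. We have not optimized its exponents. Nuclear-norm minimization needs only $Np\gtrsim\mu r\log^2N$ \cite{Ch}, and we do not know whether long steps work at that level, or under any condition free of $K$. We also leave open whether momentum can be combined with the stepsize $1/p$ to complete a matrix in $O(\sqrt K\log\frac1\epsilon)$ iterations.

{\small
\begin{thebibliography}{99}
\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.} 48, 2020.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 2008.
\bibitem{BJ} S.~Bhojanapalli and P.~Jain. Universal matrix completion. \emph{ICML}, 2014.
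\bibitem{BRT} P.~Bickel, Y.~Ritov, and A.~Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{BNPS} J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~Suter. From error bounds to the complexity of first-order descent methods for convex functions. \emph{Math. Program.} 165, 2017.
\bibitem{CCS} J.-F. Cai, E.~Cand\`es, and Z.~Shen. A singular value thresholding algorithm for matrix completion. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{CP} E.~Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{CR} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.
\bibitem{CL} J.~Chen and X.~Li. Model-free nonconvex matrix completion: local minima analysis and applications in memory-efficient kernel PCA. \emph{J. Mach. Learn. Res.} 20, 2019.
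\bibitem{Ch} Y.~Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{DDZ} Y.-H. Dai, K.~Deng, and H.~Zhang. A cut-and-project perspective for linearized Bregman iterations. arXiv:2404.09776, 2024.
\bibitem{DK} C.~Davis and W.~Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{DC} L.~Ding and Y.~Chen. Leave-one-out approach for matrix completion: primal and dual analysis. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{DW} L.~Ding and A.~L. Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873, 2023.
\bibitem{LY} M.-J. Lai and W.~Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. \emph{SIAM J. Imaging Sci.} 6, 2013.
\bibitem{MWCC} C.~Ma, K.~Wang, Y.~Chi, and Y.~Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.} 20, 2020.
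\bibitem{ORXYY} S.~Osher, F.~Ruan, J.~Xiong, Y.~Yao, and W.~Yin. Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal.} 41, 2016.
\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793, 2015.
\bibitem{RFP} B.~Recht, M.~Fazel, and P.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} 52, 2010.
\bibitem{S} F.~Sch\"opfer. Linear convergence of descent methods for the unconstrained minimization of restricted strongly convex functions. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{T} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{YOGD} W.~Yin, S.~Osher, D.~Goldfarb, and J.~Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. \emph{SIAM J. Imaging Sci.} 1, 2008.
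\bibitem{ZY} H.~Zhang and W.~Yin. Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645, 2013.
\end{thebibliography}
}

\end{document}
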